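# On the ergodic rate of stochastic primal-dual hybrid gradient near the step size limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case expected restricted primal-dual gap of the averaged iterates of stochastic primal-dual hybrid gradient (SPDHG), with uniform serial sampling of $n\ge2$ blocks. Let the step sizes be a fraction $\gamma\in[1/2,1]$ of their standard limit, and normalize the block norms, the initial error and the radius of the test set to one. Among convex problems with $\|A\|\le B$, where $B$ exceeds an absolute constant, the worst case after $T\ge1$ epochs has order
$$\frac1T\Big(\min\{B,\sqrt n\}+\sqrt{\min\{T,\ n,\ (1-\gamma)^{-1}\}}\Big).$$
The second term is attained on an explicit linear system with bounded condition number. It disappears if the supremum in the gap is moved outside the expectation. Consequently, the constant in the original ergodic theorem for SPDHG is too small by an unbounded factor. For $T$ up to a constant multiple of $\min\{\sqrt n,(1-\gamma)^{-1}\}$, no convex combination of the iterates beats the order $T^{-1/2}$ on our example, with probability at least $0.9$. For $\gamma\ge1-1/n$, we also exhibit a polynomial loss on a problem with compact domains.

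## 1 Introduction

Chambolle, Ehrhardt, Richtárik and Schönlieb [2] introduced SPDHG for problems of the form
$$\min_{x\in\mathcal X}\ g(x)+\sum_{i=1}^n f_i(A_ix),\tag{1.1}$$
with convex functions $g,f_i$ and linear maps $A_i\colon\mathcal X\to\mathcal Y_i$. Each iteration updates one random dual block. Under uniform sampling, the standard step size rule is $n\tau\sigma_i\|A_i\|^2\le\gamma^2<1$, and $\gamma$ is usually taken close to one. For example, the experiments in [1] use $\gamma=0.99$.

Theorem 4.3 of [2] states an $\mathcal O(1/K)$ bound on the expected primal-dual gap after $K$ iterations, with a constant that stays bounded as $\gamma\to1$. Deterministic PDHG has such a bound [6]. Alacaoglu, Fercoq and Cevher [1] observed that the proof in [2] exchanges a supremum and an expectation. They recovered the $\mathcal O(1/K)$ rate by a different argument [1, Theorem 4.9], but their constant contains $(1-\gamma)^{-1}$. The same factor enters their bounds on objective values and feasibility, and their linear rate is proportional to $1-\gamma$.

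It is therefore natural to ask whether a better proof would restore the original constant. We show that it would not, and we find the correct order.

### 1.1 Our contributions

We consider uniform serial sampling with $n\ge2$ and $\gamma\in[1/2,1]$, under the normalization of Section 3. We write
$$T=K/n,\qquad T_\star=\min\{n,(1-\gamma)^{-1}\},\qquad \Lambda=\min\{T,T_\star\},$$
where $T_\star=n$ if $\gamma=1$.

**General convex case.** For $T\ge1$, the factor $(1-\gamma)^{-1}$ in the gap bound of [1] can be replaced by $\sqrt\Lambda$ (Theorem 4.3). The result includes the endpoint $\gamma=1$.

**Matching lower bound.** For each large $n$, we construct one linear system with bounded condition number on which the expected residual of the averaged iterate is at least $c\sqrt\Lambda/T$, whenever $\Lambda$ exceeds an absolute constant (Theorem 4.7). This gives the exact worst-case order of the expected gap (Theorem 4.8) and disproves the constant in [2]. On the same system, the last iterate typically needs order $T_\star$ epochs to halve its distance to the solutions.

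**Other averages.** For $1\le T\le c\min\{\sqrt n,(1-\gamma)^{-1}\}$, with probability at least $0.9$, every convex combination of the iterates on this system has gap at least $c/\sqrt T$ (Theorem 4.10). The weights may depend on the whole trajectory.

**Compact domains.** For large $n$ and $\gamma\ge1-1/n$, we give a least absolute deviations problem whose primal and dual domains lie in unit balls and whose expected objective error is at least $cT^{-9/10}$ at a time $T$ of order $n$ (Theorem 4.11).

Table 1 in Section 5 compares the gap bounds.

## 2 Preliminaries

### 2.1 Notation

The spaces $\mathcal X$ and $\mathcal Y=\prod_i\mathcal Y_i$ are Euclidean. We set $(Ax)_i=A_ix$, $f(y)=\sum_if_i(y_i)$ and $z=(x,y)$. The conjugate of $f$ is $f^*$, and $\delta_S$ is the convex indicator of a set $S$. Expectation conditional on the indices $i_1,\dots,i_{k-1}$ is denoted by $\mathbb E_k$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $\mathcal O(\cdot)$ and $\asymp$ are also absolute.

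We use Rosenthal's inequality [11, Theorem 2.12]: real martingale differences $\xi_k$, with $\mathbb E_k\xi_k=0$, satisfy
$$\mathbb E\Big(\sum_k\xi_k\Big)^4\le C\,\mathbb E\Big(\sum_k\mathbb E_k\xi_k^2\Big)^2+C\sum_k\mathbb E\xi_k^4.\tag{2.1}$$

### 2.2 Solution

The Lagrangian of (1.1) is
$$L(x,y)=g(x)+\langle Ax,y\rangle-f^*(y),$$
and $\mathcal Z^\star$ is its set of saddle points. Given $z^\star\in\mathcal Z^\star$, we measure the error of the starting point $(x^0,y^1)$ by
$$D^2=\|x^0-x^\star\|^2+\|y^1-y^\star\|^2+2\big[L(x^\star,y^\star)-L(x^\star,y^1)\big].$$
The bracket is the nonnegative Bregman distance used in [1, 2]. It vanishes for linear equality constraints.

### 2.3 Primal-dual gap

Let $\mathcal H(\bar z;z)=L(\bar x,y)-L(x,\bar y)$. The restricted gap is $G_{\mathcal B}(\bar z)=\sup_{z\in\mathcal B}\mathcal H(\bar z;z)$, where
$$\mathcal B=\{(x,y)\in\operatorname{dom}g\times\operatorname{dom}f^*:\ \|x-x^\star\|\le R_x,\ \|y-y^\star\|\le R_y\}.$$
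We write $G$ when $R_x=R_y=1$.

## 3 Algorithm

> **Algorithm 1** (SPDHG [2], uniform serial sampling)
>
> Choose $x^0$ and $y^0=y^1$. For $k=1,2,\dots$:
>
> 1. Set $x^k=\operatorname{prox}_{\tau g}\big(x^{k-1}-\tau A^\top[y^k+n(y^k-y^{k-1})]\big)$.
> 2. Draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 3. For $i=i_k$, set $y_i^{k+1}=\operatorname{prox}_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^k)$. Leave the other blocks unchanged.

The ergodic output of [1, 2] is $z_{av}=(x_{av},y_{av})=\frac1K\sum_{k=1}^K(x^k,y^{k+1})$.

**Assumption 1.**

1. The functions $g,f_i$ are proper, closed and convex, $\mathcal Z^\star\ne\emptyset$, and $y^1\in\operatorname{dom}f^*$.
2. We have $n\ge2$, $\|A_i\|\le1$, $\tau=\gamma/n$ and $\sigma_i=\gamma$, with $\gamma\in[1/2,1]$.

Any step sizes with $n\tau\sigma_i\|A_i\|^2\le\gamma^2$ reduce to this form after dividing $x$ by $\sqrt{n\tau/\gamma}$ and $y_i$ by $\sqrt{\sigma_i/\gamma}$.

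**Remark 3.1** (Conventions for the lemmas and proofs). We move $z^\star$ to the origin and absorb the resulting affine terms into $g$ and $f^*$. We then multiply $L$ by $\gamma$ and divide the step sizes by $\gamma$. The iterates are only translated, and we obtain
$$\tau=1/n,\qquad\sigma_i=1,\qquad\|A_i\|\le\gamma,\qquad g\ge g(0)=0,\qquad f^*\ge f^*(0)=0.$$
Gaps and residuals change by at most a factor of two, and $D$ does not increase. The theorems are stated for the original problem.

## 4 Convergence

We first describe one iteration. Let $\hat y^{k+1}=\operatorname{prox}_{f^*}(y^k+Ax^k)$ be the full dual update, and define
$$d^k=\hat y^{k+1}-y^k,\qquad \Delta^k=y^{k+1}-y^k,\qquad e^k=d^k/n-\Delta^k,$$
$$\tilde x^1=x^0,\qquad \tilde x^{k+1}=x^k-A^\top\Delta^k,\qquad w^k=n(\tilde x^k-x^k),$$
$$L_k=L(x^k,y^k),\qquad \rho_k=L(x^k,\hat y^{k+1})-L_k,\qquad \pi_k=L(x^k,y^{k+1})-L_k.$$
Separability gives
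$$\mathbb E_ke^k=0,\qquad \mathbb E_k\|\Delta^k\|^2=\|d^k\|^2/n,\qquad \mathbb E_k\pi_k=\rho_k/n.$$
We also set $V_k(z)=\frac12\|\tilde x^k-x\|^2+\frac12\|y^k-y\|^2$.

The next lemma rearranges the estimates of [1, Lemma 4.8] and [3, Lemma 3.1]. We need its parts separately, so we prove it in Section 7.1.

**Lemma 4.1.** *Let Assumption 1 hold. For $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}f^*$,*
$$L(x,y^k)\ge L_k+\langle w^k,x-x^k\rangle,\tag{4.1}$$
$$L(x^k,y)\le L_k+\rho_k-\|d^k\|^2+\langle d^k,y-y^k\rangle.\tag{4.2}$$
*In particular, $\rho_k\ge\|d^k\|^2$. Furthermore,*
$$\tfrac12\|x^k-x\|^2=\tfrac12\|\tilde x^k-x\|^2-\tfrac1n\langle w^k,x^k-x\rangle-\tfrac1{2n^2}\|w^k\|^2,\tag{4.3}$$
$$\tfrac12\|\tilde x^{k+1}-x\|^2\le\tfrac12\|x^k-x\|^2-\pi_k+\tfrac{\gamma^2}2\|\Delta^k\|^2+L(x,y^{k+1})-L(x,y^k),\tag{4.4}$$
$$\begin{aligned}\tfrac12\|y^{k+1}-y\|^2\le{}&\tfrac12\|y^k-y\|^2+\tfrac12\|\Delta^k\|^2-\langle e^k,y^k-y\rangle\\&+\tfrac1n\big[\rho_k-\|d^k\|^2+L_k-L(x^k,y)\big].\end{aligned}\tag{4.5}$$
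*There is a random variable $\xi_k$, not depending on $z$, with $\mathbb E_k\xi_k=0$ and*
$$\begin{aligned}V_{k+1}(z)\le{}&V_k(z)-\tfrac1n\big[L(x^k,y)-L(x,y^k)\big]+L(x,y^{k+1})-L(x,y^k)\\&-\tfrac1{2n^2}\|w^k\|^2-\tfrac{1-\gamma^2}2\|\Delta^k\|^2+\langle e^k,y\rangle+\xi_k.\end{aligned}\tag{4.6}$$
*Finally, for every $K\ge0$,*
$$\begin{aligned}&\mathbb E\big[\|\tilde x^{K+1}\|^2+\|y^{K+1}\|^2+2f^*(y^{K+1})\big]\\&\quad+\sum_{k=1}^K\mathbb E\Big[\tfrac2n\big(g(x^k)+f^*(y^k)\big)+\tfrac1{n^2}\|w^k\|^2+(1-\gamma^2)\|\Delta^k\|^2\Big]\le D^2.\end{aligned}\tag{4.7}$$

### 4.1 Upper bounds

The term $\langle e^k,y\rangle$ in (4.6) has mean zero for fixed $y$. After a supremum over $y$, it contributes the norm of the martingale $M_K=\sum_{k\le K}e^k$. We have
$$\mathbb E\|M_K\|^2=(1-1/n)\,\Sigma_K,\qquad\text{where }\ \Sigma_K=\sum_{k=1}^K\mathbb E\|\Delta^k\|^2.\tag{4.8}$$
Inequality (4.7) loses control of $\Sigma_K$ as $\gamma\to1$. The next lemma supplies two bounds that remain valid there.

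**Lemma 4.2.** *Under Assumption 1, $\Sigma_K\le C\Lambda D^2$ for all $K\ge n$.*

*Proof.* The bound $\Sigma_K\le D^2/(1-\gamma)$ follows from (4.7).

*The bound in terms of $T$.* Only block $i_k$ changes, so
$$\|\Delta^k\|^2\le2\|y_{i_k}^{k+1}\|^2+2\|y^k_{i_k}\|^2=2\big(\|y^{k+1}\|^2-\|y^k\|^2\big)+4\|y^k_{i_k}\|^2.$$
Summing expectations and using (4.7) gives $\Sigma_K\le(2+4T)D^2$.

*The bound in terms of $n$.* We compare iterates up to $50$ epochs apart. Define
$$S=\frac1n\sum_{k=1}^K\mathbb E\rho_k,\qquad W=\frac1n\sum_{k=1}^\infty\mathbb E\|w^k\|^2,$$
$$X_j=\frac1n\sum_{k=1}^K\mathbb E\|x^{k+j}-x^k\|^2,\qquad Y_j=\frac1n\sum_{k=1}^K\mathbb E\|y^{k+j}-y^k\|^2.$$
Let $X$ and $Y$ be the maxima of $X_j$ and $Y_j$ over $0\le j\le50n$. We have $\Sigma_K\le S$ and, by (4.7), $W\le nD^2$.

We first bound the cost of shifting a summation index. By (4.7) and $x^k=\tilde x^{k+1}+A^\top\Delta^k$, we have $\mathbb E\|x^k\|^2\le CD^2$. From
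$$\|d^k\|^2\le\rho_k\le\langle Ax^k,d^k\rangle+f^*(y^k)$$
we get $\rho_k\le\|Ax^k\|^2+2f^*(y^k)$. Since $\|A\|^2\le n$, (4.7) now gives $\mathbb E\rho_k+\mathbb E|L_k|\le CnD^2$ for every $k$. Hence, for $0\le l\le50n$,
$$\Big|\frac1n\sum_{k=1}^K\mathbb E(\rho_{k+l}-\rho_k)\Big|+\Big|\frac1n\sum_{k=1}^K\mathbb E(L_{k+l}-L_k)\Big|\le CnD^2.\tag{4.9}$$

Apply (4.5) at iterations $k,\dots,k+j-1$ with $y=y^k$, and bound $L(x^{k+l},y^k)$ from below by (4.1). This gives
$$\tfrac12\mathbb E\|y^{k+j}-y^k\|^2\le\frac1n\sum_{l=0}^{j-1}\mathbb E\big[\rho_{k+l}+L_{k+l}-L_k+\|w^k\|\,\|x^{k+l}-x^k\|\big].$$
Summing over $k$ and using (4.9) and the Cauchy–Schwarz inequality, we obtain
$$Y\le100\big(S+\sqrt{WX}\big)+CnD^2.\tag{4.10}$$

Next, alternate (4.4) and (4.3) over the same iterations with $x=x^k$. Since $\mathbb E[\pi_l-\frac{\gamma^2}2\|\Delta^l\|^2]\ge\mathbb E\rho_l/(2n)$,
$$\begin{aligned}&\tfrac12\mathbb E\|x^{k+j}-x^k\|^2+\frac1{2n}\sum_{l=0}^{j-1}\mathbb E\rho_{k+l}\\&\qquad\le\mathbb E\big[L(x^k,y^{k+j})-L_k\big]+\frac1n\sum_{l=1}^j\mathbb E\big[\|w^{k+l}\|\,\|x^{k+l}-x^k\|\big].\end{aligned}$$
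By (4.2), $L(x^k,y^{k+j})-L_k\le\rho_k+\sqrt{\rho_k}\,\|y^{k+j}-y^k\|$. Summing over $k$ therefore gives
$$\frac{X_j}2+\frac j{2n}S\le S+\sqrt{SY}+50\sqrt{WX}+CnD^2\le11S+55\sqrt{WX}+CnD^2,$$
where the last step uses $\sqrt{SY}\le5S+Y/20$ and (4.10).

Average this inequality for $j=50n$ and for an index $j$ with $X_j=X$:
$$X/4+12.5\,S\le11S+55\sqrt{WX}+CnD^2.$$
Since $55\sqrt{WX}\le X/4+55^2W$, we conclude that $S\le CnD^2$. ∎

**Theorem 4.3.** *Let Assumption 1 hold and let $K\ge n$. Then*
$$\mathbb E\,G_{\mathcal B}(z_{av})\le\frac CT\Big(D^2+R_x^2+R_y^2+\|A\|R_xD+\sqrt\Lambda\,R_yD\Big).\tag{4.11}$$
*The same bound without its last term holds for $\sup_{z\in\mathcal B}\mathbb E\,\mathcal H(z_{av};z)$. In addition:*

- *If $f$ is $L_f$-Lipschitz, the expected objective error of $x_{av}$ is at most $C(D^2+L_f^2+\sqrt\Lambda\,L_fD)/T$.*
- *If $f=\delta_{\{b\}}$, then $\mathbb E\|Ax_{av}-b\|\le C\sqrt\Lambda\,D/T$.*

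*Proof.* Sum (4.6) over $k\le K$. By convexity,
$$T\,\mathcal H(z_{av};z)\le V_1(z)+\big(1-\tfrac1n\big)\big[L(x,y^{K+1})-L(x,y^1)\big]+\langle M_K,y\rangle+\sum_{k=1}^K\xi_k.$$
For $z\in\mathcal B$, we have $V_1(z)\le D^2+R_x^2+R_y^2$. The bracket is at most $\|A\|R_x\|y^{K+1}-y^1\|+f^*(y^1)$, whose mean is at most $2\|A\|R_xD+D^2/2$.

For fixed $z$, the last two terms have mean zero. If we take the supremum first, they contribute at most $R_y\mathbb E\|M_K\|\le C\sqrt\Lambda R_yD$, by (4.8) and Lemma 4.2.

For Lipschitz $f$, take $R_x=0$ and $R_y=2L_f$. The test set then contains $\{x^\star\}\times\operatorname{dom}f^*$, so the gap dominates the objective error. For $f=\delta_{\{b\}}$, take $R_x=0$ and $R_y=D$, so that the gap is at least $D\|Ax_{av}-b\|$. ∎

### 4.2 A hard linear system

For a linear system with unit rows and $\gamma$ near one, $V_k(0)$ is almost a martingale. This alone gives no lower bound on $\mathbb E\|M_K\|$, because the mean of a martingale can be carried by rare trajectories. We need a system in which the error stays spread over the coordinates, so that $V_k(0)$ is concentrated. In our construction, each dual coordinate oscillates slowly against its own primal coordinate, and a tight frame redistributes each update among the other coordinates.

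**The frame.** Lemma 4.4 will fix absolute constants $s_0\in(0,1/2]$ and $m\in\mathbb N$. Let $n$ be large. By Bertrand's postulate, there is an odd prime $q\ge m$ such that $N=2mq$ lies in $[n/2,n]$. Define vectors in $\mathbb C^q$ by
$$\varphi_{j,j'}(l)=q^{-1/2}\exp\big(2\pi\mathrm i(jl^2+j'l)/q\big),\qquad0\le j<m,\quad0\le j',l<q.$$
For each $j$, these vectors form an orthonormal basis. Vectors with different $j$ have inner products of modulus $q^{-1/2}$, because a quadratic Gauss sum has modulus $\sqrt q$.

Identify $\mathbb C^q$ with $\mathbb R^{2q}$. Let $F\in\mathbb R^{N\times2q}$ have rows $\varphi_{j,j'}$ and $\mathrm i\varphi_{j,j'}$, and put $\Gamma=FF^\top$. Then $F^\top F=mI$, and
$$\Gamma^2=m\Gamma,\qquad\Gamma_{ii}=1,\qquad\Gamma_{ij}^2\le4m/n\quad(i\ne j).\tag{4.12}$$
Let $\eta$ be $\sqrt q$ times the column of $F$ that corresponds to the real part of entry $l=0$. Half of the entries of $\eta$ equal one, the others vanish, and $\Gamma\eta=m\eta$.

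**The problem.** We take scalar blocks, $g=0$, $f=\delta_{\{0\}}$ and
$$A=\big[\sqrt{1-s_0^2}\,F,\ \ s_0I_N\big],\tag{4.13}$$
with $n-N$ zero rows appended. The problem is to solve $Ax=0$. The nonzero rows have unit norm, and the nonzero singular values lie in $[s_0,\sqrt m]$.

We start from $y^1=0$, with $x^0$ a positive multiple of $A^\top\eta$. After a shift of $x$, this is a system $Ax=b$ started at the origin. The appended dual coordinates remain zero, so we omit them from vectors. With $z^\star=0$, the gap is $G(x,y)=\|Ax\|+\|A^\top y\|$.

**The dynamics.** Under Remark 3.1, the matrix becomes $A=[tF,\ sI]$, where
$$s=\gamma s_0\in[s_0/2,s_0],\qquad t=\gamma\sqrt{1-s_0^2}\in[1/3,1].$$
Put $\lambda=t^2m+s^2$. The iteration is linear, so we analyze $x^0=A^\top\eta$, for which $\|x^0\|^2=\lambda N/2$, and normalize at the end.

Write $x=(x',a)\in\mathbb R^{2q}\times\mathbb R^N$, and define
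$$b=tFx',\qquad u=Ax=b+sa,\qquad h=b+t^2\Gamma y.$$
Here $d^k=u^k$ and $x^{k+1}=x^k-A^\top\Delta^k-\frac1nA^\top y^{k+1}$. Thus $y^{k+1}=y^k+\Delta^k$ and
$$\begin{aligned}a^{k+1}&=a^k-\tfrac sny^k-(1+\tfrac1n)s\Delta^k,\\b^{k+1}&=b^k+\tfrac1n(b^k-h^k)-(1+\tfrac1n)t^2\Gamma\Delta^k,\\h^{k+1}&=h^k+\tfrac1n(b^k-h^k)-\tfrac1nt^2\Gamma\Delta^k.\end{aligned}\tag{4.14}$$
The initial values are $a^1=s\eta$ and $b^1=h^1=t^2m\eta$.

Every $x^k$ has the form $A^\top\theta$, in which case $b^k=t^2\Gamma\theta$ and $u^k=(t^2\Gamma+s^2I)\theta$. Therefore
$$t^2\Gamma u^k=\lambda b^k,\qquad\|u^k\|\ge s\|x^k\|.\tag{4.15}$$

The first identity in (4.15) makes the mean effect of all other blocks on coordinate $i$ a function of just four numbers, $v_i=(a_i,y_i,b_i,h_i)$. To describe their motion, let $v=(a,y,b,h)\in\mathbb R^4$ and $u=b+sa$, and define
$$J=(-s,1,-t^2,0),\qquad \Psi(v)=(-sy,\ 0,\ b-h-\lambda b+t^2u,\ b-h),$$
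$$\mathcal LP(v)=P(v+uJ)-P(v)+\langle\nabla P(v),\Psi(v)\rangle.$$
The following lemma is proved in Section 7.2.

**Lemma 4.4.** *One can choose absolute constants $s_0\in(0,1/2]$ and $m\ge36$ with the following property. For all $s\in[s_0/2,s_0]$ and $t\in[1/3,1]$, there is a $C^2$ function $P$ on $\mathbb R^4$ such that*
$$P(v)\asymp\|v\|^5,\qquad\|\nabla P(v)\|\le C\|v\|^4,\qquad\|\nabla^2P(v)\|\le C\|v\|^3,\qquad\mathcal LP(v)\le-c\|v\|^5.$$

We fix these values of $s_0$ and $m$, and assume that $n$ exceeds a large absolute constant. Define the energy and its exit time by
$$\mathcal E_k=\|\tilde x^k\|^2+\|y^k\|^2,\qquad\zeta=\inf\{k:\ |\mathcal E_k-\mathcal E_1|>\mathcal E_1/2\}.$$
Here $\mathcal E_1\asymp n$ and $\tilde x^k=x^k+\frac1nA^\top y^k$. For $k<\zeta$, the vectors $x^k,y^k,u^k,b^k,h^k$ consequently have norm $\mathcal O(\sqrt n)$. We write $\tilde e^k=\mathbf 1_{k<\zeta}\,e^k$ for the stopped noise.

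**Lemma 4.5.** *For all $i\le N$ and $k\ge1$,*
$$\mathbb E\big[\mathbf 1_{k<\zeta}\|v_i^k\|^5\big]\le C.\tag{4.16}$$
*Moreover, for $Q\in\{I,\Gamma\}$ and deterministic numbers $|\alpha_k|\le2$,*
$$\mathbb E\Big(\sum_{k=1}^K\alpha_k(Q\tilde e^k)_i\Big)^4\le C\Big(1+\frac1n\sum_{k=1}^K\alpha_k^2\Big)^2.\tag{4.17}$$

*Proof.* Suppose that $k<\zeta$, and put $v=v_i^k$. By (4.12),
$$\sum_{j\ne i}\Gamma_{ij}^2(u_j^k)^2\le4m\|u^k\|^2/n\le C,\tag{4.18}$$
where terms with $j>N$ are zero. Let $\delta_j$ be the value of $v_i^{k+1}-v_i^k$ when $i_k=j$. From (4.14), $\delta_i=u_i^kJ+\mathcal O(\|v\|/n)$, while for $j\ne i$,
$$\delta_j=\tfrac1n\big(-sy_i^k,\ 0,\ b_i^k-h_i^k,\ b_i^k-h_i^k\big)-t^2\Gamma_{ij}u_j^k\big(0,0,1+\tfrac1n,\tfrac1n\big).$$
Equations (4.15) and (4.18) give
$$\sum_{j\ne i}\delta_j=\Psi(v)+\mathcal O(\|v\|/n),\qquad\sum_{j\ne i}\|\delta_j\|^2\le C(1+\|v\|^2/n).$$
For $j\ne i$, expand $P(v+\delta_j)$ to first order. The remainder is at most $C(\|v\|^3\|\delta_j\|^2+\|\delta_j\|^5)$. Hence, for large $n$,
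$$n\big[\mathbb E_kP(v_i^{k+1})-P(v)\big]\le\mathcal LP(v)+C\big(\|v\|^5/n+\|v\|^3+1\big)\le-cP(v)+C.$$
Since $P\ge0$, it follows that
$$\mathbb E\big[\mathbf 1_{k+1<\zeta}P(v_i^{k+1})\big]\le(1-c/n)\,\mathbb E\big[\mathbf 1_{k<\zeta}P(v_i^k)\big]+C/n.$$
As $\|v_i^1\|\le C$, this proves (4.16).

On $\{k<\zeta\}$, the variable $(Q\tilde e^k)_i$ equals $-Q_{ii_k}u_{i_k}^k$ minus its conditional mean. By (4.18), for $l\in\{2,4\}$,
$$\mathbb E_k|(Q\tilde e^k)_i|^l\le\frac Cn\mathbf 1_{k<\zeta}\big(1+|u_i^k|^l\big).$$
Now apply (2.1). By (4.16) and Minkowski's inequality, its first term is at most $C(\frac1n\sum_k\alpha_k^2)^2$. Its second term is at most $\frac Cn\sum_k\alpha_k^2$. ∎

These moment bounds keep the energy nearly constant for order $T_\star$ epochs. During that time, the residual cannot stay small.

**Lemma 4.6.** *There is an absolute integer $T_0\ge1$ with the following property. For every $K$, there is an event $\mathcal G_K$ with $\mathbb P(\mathcal G_K^c)\le C\sqrt{T/T_\star}$ on which $\zeta>K+1$ and*
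$$\sum_{k\in I}\|u^k\|^2\ge cn|I|\quad\text{for every interval }I\subset\{1,\dots,K\}\text{ with }|I|\ge T_0n.\tag{4.19}$$
*If $T\ge T_0$ and $\mathbb P(\mathcal G_K)\ge1/2$, then $\tilde M_K=\sum_{k\le K}\tilde e^k$ satisfies*
$$\mathbb E\|\tilde M_K\|_1\ge c\sqrt{nK},\qquad\mathbb E\|\tilde M_K\|_1^2\le CnK.\tag{4.20}$$

*Proof.* Since $\langle u^k,\Delta^k\rangle=\|\Delta^k\|^2$ and $\|A^\top\Delta^k\|=\gamma\|\Delta^k\|$, expanding the squares gives
$$\mathcal E_{k+1}-\mathcal E_k=-2\langle e^k,y^k\rangle-(1-\gamma^2)\|\Delta^k\|^2-n^{-2}\|A^\top y^k\|^2.$$
By (4.16),
$$\mathbb E\langle\tilde e^k,y^k\rangle^2\le\frac1n\sum_i\mathbb E\big[\mathbf 1_{k<\zeta}(u_i^ky_i^k)^2\big]\le C.$$
Consequently,
$$\mathbb E|\mathcal E_{\zeta\wedge(K+1)}-\mathcal E_1|\le C\big(\sqrt K+(1-\gamma)K+K/n\big).$$
Markov's inequality gives $\mathbb P(\zeta\le K+1)\le C\sqrt{T/T_\star}$ when $T\le T_\star$. For larger $T$, this bound is trivial.

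The martingale $\sum_k\langle\tilde e^k,a^k-sy^k\rangle$ also has increments with bounded second moments. By Doob's inequality, its absolute value stays at most $n$ up to time $K$, except with probability $CT/n$. Let $\mathcal G_K$ be the event that this holds and that $\zeta>K+1$.

From $a^{k+1}=a^k-s\Delta^k-\frac sny^{k+1}$, we obtain
$$\tfrac sn\|y^{k+1}\|^2\le\langle a^k,y^k\rangle-\langle a^{k+1},y^{k+1}\rangle+\big\langle\tfrac1nu^k-e^k,\ a^k-sy^k\big\rangle.$$
On $\mathcal G_K$, summing over $I$ yields
$$\frac1n\sum_{k\in I}\|y^k\|^2\le Cn+\frac C{\sqrt n}\sum_{k\in I}\|u^k\|.$$
On the same event, (4.15) gives $cn\le\mathcal E_k\le C(\sqrt n\|u^k\|+\|y^k\|^2)$. Hence
$$c|I|\le Cn+\frac C{\sqrt n}\sum_{k\in I}\|u^k\|.$$
For large $T_0$, the Cauchy–Schwarz inequality now gives (4.19).

Finally, under the additional assumptions,
$$\mathbb E\|\tilde M_K\|^2=\frac{n-1}{n^2}\sum_{k=1}^K\mathbb E\big[\mathbf 1_{k<\zeta}\|u^k\|^2\big]\asymp K.$$
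This gives the upper bound in (4.20). By (4.17), $\mathbb E\|\tilde M_K\|_4^4\le CK^2/n$. The lower bound follows from Hölder's inequality,
$$\mathbb E\|\tilde M_K\|^2\le\big(\mathbb E\|\tilde M_K\|_1\big)^{2/3}\big(\mathbb E\|\tilde M_K\|_4^4\big)^{1/3}.\qquad∎$$

### 4.3 Lower bounds

#### 4.3.1 The expected gap

The instance in the next theorem depends only on $n$.

**Theorem 4.7.** *There are absolute constants $\Lambda_0,\kappa,c>0$ with the following property. Let $n\ge\Lambda_0$, and run SPDHG under Assumption 1 on the system (4.13), from $x^0=A^\top\eta/\|A^\top\eta\|$ and $y^1=0$.*

1. *With probability at least $0.9$, $\operatorname{dist}((x^k,y^k),\mathcal Z^\star)\ge1/2$ for all $1\le k\le\kappa nT_\star$.*
2. *Whenever $\Lambda\ge\Lambda_0$,*
$$\mathbb E\,G(z_{av})\ge\mathbb E\|Ax_{av}\|\ge c\sqrt\Lambda/T.$$

*Proof.* We work with the unnormalized iterates. Choose $\kappa\le1$ so that $\mathbb P(\mathcal G_{K'})\ge0.9$ whenever $K'\le\kappa nT_\star$. The iterates are orthogonal to the subspace $\mathcal Z^\star$, and for $k<\zeta$,
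$$\|(x^k,y^k)\|\ge(1-C/n)\sqrt{\mathcal E_1/2}\ge\|x^0\|/2.$$
This proves the first claim.

Summing $u^k/n=e^k+\Delta^k$ gives
$$T\,Ax_{av}=M_K+y^{K+1}.\tag{4.21}$$
Let $K'=\lfloor\kappa n\Lambda\rfloor\le K$. For large $\Lambda_0$, we have $K'\ge T_0n$. Since $\|M_k\|$ is a submartingale, optional stopping and (4.20) give
$$\mathbb E\|M_K\|\ge\mathbb E\|\tilde M_{K'}\|\ge n^{-1/2}\,\mathbb E\|\tilde M_{K'}\|_1\ge c\sqrt{n\Lambda}.$$
By (4.7), $\mathbb E\|y^{K+1}\|\le C\sqrt n$. Enlarging $\Lambda_0$, we obtain $T\,\mathbb E\|Ax_{av}\|\ge c\sqrt{n\Lambda}$. It remains to divide by $\|x^0\|\asymp\sqrt n$. ∎

The first claim concerns the linear rate. For $1-\gamma\ge1/n$, the factor $1-\gamma$ in [1, Theorem 4.5] is needed even for typical trajectories on a well-conditioned problem. The second claim leads to our main result.

**Theorem 4.8.** *There is an absolute constant $B_0$ with the following property. Let $n\ge2$, $\gamma\in[1/2,1]$, $K\ge n$ and $B\ge B_0$. Taking the supremum over all problems and starting points that satisfy Assumption 1, $\|A\|\le B$ and $D\le1$, we have*
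$$\sup\ \mathbb E\,G(z_{av})\ \asymp\ \frac{\min\{B,\sqrt n\}+\sqrt{\min\{T,n,(1-\gamma)^{-1}\}}}T.$$

*Proof.* The upper bound follows from (4.11) and $\|A\|\le\sqrt n$. With $B_0=\sqrt m$, Theorem 4.7 gives the lower bound $c\sqrt\Lambda/T$ when $\Lambda\ge\Lambda_0$. It remains to prove the lower bound $c\min\{B,\sqrt n\}/T$, which also covers $\Lambda<\Lambda_0$.

We describe an example in the original variables. Let $\ell=\lfloor\min\{B^2,n\}\rfloor$ and $\varepsilon=1/(3\sqrt\ell)$. On $\mathcal X=\mathbb R$, take
$$A_i=\mathbf 1_{i\le\ell},\qquad g=\delta_{(-\infty,-2\varepsilon]},\qquad f_i^*=\delta_{[0,\infty)},\qquad x^0=-2\varepsilon,\qquad y_i^1=\varepsilon\mathbf 1_{i\le\ell}.$$
The point $z^\star=(-2\varepsilon,0)$ is a saddle point, $\|A\|=\sqrt\ell$, and $D^2=5\ell\varepsilon^2\le1$.

Since $\gamma x^k\le-\varepsilon$, each dual coordinate is zero from its first update onward. Testing the gap at $(x^\star-1,0)$ gives
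$$\mathbb E\,G(z_{av})\ge\mathbb E\sum_{i\le\ell}(y_{av})_i=\frac{\ell\varepsilon}K\sum_{k=1}^K(1-1/n)^k\ge\frac{\sqrt\ell}{12T}.\qquad∎$$

**Remark 4.9.** In our normalization, [2, Theorem 4.3] asserts that, for every $\gamma<1$,
$$T\,\mathbb E\,G_{\mathcal B}(z_{av})\le\sup_{\mathcal B}\frac{\|x^0-x\|^2}{2\gamma}+\sup_{\mathcal B}\frac{\|y^1-y\|^2}{2\gamma}+\Big(1-\frac1n\Big)\sup_{\mathcal B}\big[L(x,y)-L(x,y^1)\big].$$
On the instance of Theorem 4.7, with $R_x=R_y=1$, the right side is at most $5+\sqrt m$. For $\gamma=1-1/n$ and every $T\ge n$, the left side is at least $c\sqrt n$. The inequality is therefore false, even after multiplication by any absolute constant.

#### 4.3.2 Arbitrary averages

We next show that the slow rate is not caused by the uniform weights.

**Theorem 4.10.** *There are absolute constants $\kappa,c>0$ with the following property. On the instance of Theorem 4.7, suppose that $1\le T\le\kappa\min\{\sqrt n,(1-\gamma)^{-1}\}$. Then, with probability at least $0.9$,*
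$$G(z)\ge\frac c{\sqrt T}\qquad\text{for all }z\in\operatorname{conv}\big\{(x^k,y^k),\ (x^k,y^{k+1}):1\le k\le K\big\}.$$

*Proof.* We work with the unnormalized iterates and construct one random linear functional that is positive at all these points. Taking $\kappa$ small ensures that $n$ is large and that $\mathbb P(\mathcal G_K)\ge0.95$.

*Step 1: a mode that does not oscillate.* Since $\lambda\ge4$, the intermediate value theorem gives $\alpha\in[1/(3\lambda),1]$ such that
$$\frac{(1+\alpha)^2}\alpha=\lambda\Big(1+\frac{1+\alpha}n\Big).$$
Set $r^k=(b^k+\alpha h^k)/(1+\alpha)$. By (4.15), $t^2\Gamma\Delta^k=\lambda b^k/n-t^2\Gamma e^k$. Substituting this in (4.14) gives
$$r^{k+1}=\beta r^k+\mu\Gamma e^k,\qquad\beta=1-\frac{1+1/\alpha}n,\qquad\mu=t^2\Big(\frac1{1+\alpha}+\frac1n\Big).$$
In particular, $1-\beta\asymp1/n$ and $\mu\asymp1$. We also have $h^1=r^1$ and
$$h^{k+1}=h^k-\tfrac1nt^2\Gamma y^{k+1}=h^k-\tfrac{1+\alpha}n(h^{k+1}-r^{k+1}).$$
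Thus $h^k$ is a convex combination of $r^1,\dots,r^k$ in which each $r^l$ with $l\ge2$ has weight at most $2/n$.

*Step 2: the functional.* Put $\nu^0=r^1$, $\nu^l=\mu\Gamma\tilde e^l$ for $l\ge1$, and $\omega=\sum_{l=0}^K\nu^l$. All these vectors lie in the range of $\Gamma$.

Fix $k\le K$ and let $\beta_l=\beta^{k-1-l}\mathbf 1_{l<k}$. Then $\sum_l\beta_l^2\le Cn$, and on $\mathcal G_K$ we have $r^k=\sum_l\beta_l\nu^l$. On this event, expanding the inner product gives
$$\langle\omega,r^k\rangle=\beta_0\|\nu^0\|^2+\sum_{l=1}^K\beta_l\,\mathbb E_l\|\nu^l\|^2+Z_k,\tag{4.22}$$
where
$$Z_k=\sum_{l=1}^K\Big[\beta_l\big(\|\nu^l\|^2-\mathbb E_l\|\nu^l\|^2\big)+\langle\theta^l,\nu^l\rangle\Big],\qquad\theta^l=\sum_{j=0}^{l-1}(\beta_j+\beta_l)\nu^j.$$

We have $\|\nu^0\|^2\ge cn$ and, for $1\le l<\zeta$,
$$\mathbb E_l\|\nu^l\|^2=\mu^2\Big(\frac mn\|u^l\|^2-\frac1{n^2}\|\Gamma u^l\|^2\Big)\ge\frac cn\|u^l\|^2.$$
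Also, $\beta^{T_0n}\ge c$. If $k\le T_0n$, the first term of (4.22) is therefore at least $cn$. Otherwise, apply (4.19) to the $T_0n$ indices preceding $k$. In both cases,
$$\langle\omega,r^k\rangle\ge cn-|Z_k|\qquad\text{on }\mathcal G_K.\tag{4.23}$$

*Step 3: the fluctuations.* The summands of $Z_k$ are martingale differences. Each column of $\Gamma$ has norm $\sqrt m$, so (4.16) gives $\mathbb E\|\nu^l\|^4\le C$ for $l\ge1$. The entries of $\nu^0$ are bounded, so (4.17) gives
$$\big(\mathbb E(\theta_i^l)^4\big)^{1/2}\le C(1+T\beta_l^2).$$
Using $\Gamma\theta^l=m\theta^l$, the Cauchy–Schwarz inequality and (4.16), we obtain
$$\mathbb E\langle\theta^l,\nu^l\rangle^2\le\frac Cn\sum_i\mathbb E\big[\mathbf 1_{l<\zeta}(\theta_i^lu_i^l)^2\big]\le C(1+T\beta_l^2).$$
Hence $\mathbb EZ_k^2\le CnT$. Also, $\mathbb E\|\omega\|_4^4\le CnT^2$ by (4.17). By Markov's inequality, with probability at least $0.95$,
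$$Z_1^2+\frac2n\sum_{k=2}^KZ_k^2+\|\omega\|_4^4\le CnT^2.\tag{4.24}$$

*Step 4: separation.* Assume $\mathcal G_K$ and (4.24). Step 1, (4.23) and Jensen's inequality give
$$\langle\omega,h^k\rangle\ge cn-C\sqrt n\,T\qquad\text{for all }k\le K.$$
Let $H(x,y)=tFx'+t^2\Gamma y$. This linear map has bounded norm, and it satisfies $H(x^k,y^k)=h^k$ and $H(x^k,y^{k+1})=h^k+t^2\Gamma\Delta^k$. Moreover,
$$|\langle\omega,\Gamma\Delta^k\rangle|\le m\|\omega\|_4\|u^k\|\le Cn^{3/4}\sqrt T.$$
For $T\le\kappa\sqrt n$ and small $\kappa$, it follows that $\langle\omega,Hz\rangle\ge cn$ throughout the convex hull.

Since $\|\omega\|\le n^{1/4}\|\omega\|_4\le C\sqrt{nT}$, every such $z$ has norm at least $c\sqrt{n/T}$. Finally, divide the iterates by $\|x^0\|\asymp\sqrt n$, and use $G(z)\ge s_0\|z\|$ for $z\perp\mathcal Z^\star$. ∎

#### 4.3.3 Compact domains

Part of the loss persists for the unrestricted duality gap on compact domains. This is where we need the fifth moment in (4.16).

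**Theorem 4.11.** *There are absolute constants $\kappa,c>0$ such that the following holds for all large $n$ and all $\gamma\in[1-1/n,1]$. With $A$ as in (4.13), run SPDHG under Assumption 1 on*
$$\min_{\|x\|\le1}\ n^{-1/2}\|Ax\|_1,$$
*from $y^1=0$ and a suitable feasible $x^0$. Both the primal and the dual domain lie in unit balls. For $K=\lfloor\kappa n^2\rfloor$, the expected objective error of $x_{av}$, and hence the expected duality gap, is at least $cT^{-9/10}$.*

By Theorem 4.3, $\sup_z\mathbb E\,\mathcal H(z_{av};z)\le C/T$ on this problem.

*Proof.* Consider the unnormalized linear iteration of Section 4.2. Here $T_\star=n$. By (4.16),
$$\mathbb P\big(\exists k\le K:\ k<\zeta,\ |y^k_{i_k}+u^k_{i_k}|>n^{2/5}\big)\le CK/n^2\le C\kappa.$$
Let $\mathcal G'$ be $\mathcal G_K$ with this event removed, so that $\mathbb P(\mathcal G')\ge1-C\sqrt\kappa$.

On $\mathcal G'$, we have $\|x^k\|\le C\sqrt n\le n^{9/10}$ and $\|y^{k+1}\|_\infty\le n^{2/5}$ for all $k\le K$. After division by $n^{9/10}$, these iterates lie in the unit ball and in $[-n^{-1/2},n^{-1/2}]^n$, respectively. The proximal maps of the stated problem are the projections onto these two sets. Thus, on $\mathcal G'$, the divided iterates coincide with those of SPDHG on the stated problem.

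By (4.20) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal G'}\|\tilde M_K\|_1\big]\ge(c-C\kappa^{1/4})\sqrt{nK}.$$
Fix $\kappa$ so that the coefficient is positive. On $\mathcal G'$, we have $M_K=\tilde M_K$ and $\|y^{K+1}\|_1\le Cn$. The optimal value is zero, so (4.21) bounds the expected objective error from below by
$$n^{-1/2}\,n^{-9/10}\,\frac{c\sqrt{nK}-Cn}T\ \ge\ cT^{-9/10},$$
where we used $T\asymp n$. ∎

## 5 Related works

*Expected gap.* The closest work is [1]. It identifies the problematic martingale and controls it with an auxiliary sequence adapted from Nemirovski et al. [7]. Our upper bound uses the same decomposition. Passing from $(1-\gamma)^{-1}$ to its square root is a simple rebalancing of that argument. The additional ingredients are the bounds by $T$ and $n$ in Lemma 4.2 and the lower bounds.

| Result | Quantity | Order after $T$ epochs |
|---|---|---|
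| [2], as stated | $\mathbb E\sup$ | $1/T$ (false, by Remark 4.9) |
| [2], as its argument supports | $\sup\mathbb E$ | $\mathcal O(1/T)$ |
| [1], for $\gamma<1$ | $\mathbb E\sup$ | $\mathcal O\big((1-\gamma)^{-1}/T\big)$ |
| This paper | $\mathbb E\sup$, worst case | $\Theta\big(\sqrt{\min\{T,n,(1-\gamma)^{-1}\}}/T\big)$ |

**Table 1.** Gap bounds for SPDHG under Assumption 1, for $T\ge1$, $D\le1$, $R_x=R_y=1$ and $\|A\|\le B_0$.

Dang and Lan [5] met the same difficulty earlier and used a perturbed gap instead. Alacaoglu, Cevher and Wright [3] study PURE-CD [4], from which we take the variable $\tilde x^k$. Their bound on the dual increments also contains $(1-\gamma)^{-1}$ [3, Lemma 3.1]. They separate $\mathbb E\sup$ from $\sup\mathbb E$ using an artificial random sequence [3, Example 1], whereas our separation holds for the iterates of SPDHG. They also obtain gap bounds for PURE-CD without the factor $\|A\|$. The corresponding term in Theorem 4.8 concerns only constant step sizes and the plain average.

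*Step sizes.* The ergodic bound for deterministic PDHG is uniform up to the standard limit [6]. Banert, Upadhyaya and Giselsson [8] prove convergence beyond that limit, using convexity inequalities between consecutive iterates. Lemma 4.2 also compares iterates with one another, but over many epochs. For SPDHG, Gutierrez, Delplancke and Ehrhardt [9] establish almost sure convergence with arbitrary sampling under a strict step size condition. Xiao and Liu [10] analyze a doubly stochastic variant under a more conservative one. We are not aware of an earlier lower bound on how the expected gap depends on $\gamma$.

*Tools.* The frame $F$ is the real form of a standard family of mutually unbiased bases [12]. The corrector in Section 7.2 follows the perturbed Lyapunov function method of stochastic averaging [13]. The idea that redistribution can stop multiplicative noise from concentrating mass on a few coordinates is familiar from the model of Bouchaud and Mézard [14].

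## 6 Conclusions and open questions

For SPDHG with uniform serial sampling, placing the supremum inside the expectation adds a term of exact worst-case order $\sqrt\Lambda/T$. Some deterioration of the constant as $\gamma\to1$, as in [1], is therefore unavoidable. Keeping $\gamma$ a fixed distance below one removes the effect, while $\gamma\ge1-1/n$ allows a $T^{-1/2}$ rate to last for order $n$ epochs.

The absolute constants in our construction are large, so we make no numerical claim about a particular choice such as $\gamma=0.99$. Three questions remain open.

- Does Theorem 4.10 extend to all $T\le cT_\star$?
- What is the exact order on compact domains? For bounded $\|A\|$ and $D$, with $\gamma=1$ and $T\asymp n$, our bounds place it between $T^{-9/10}$ and $T^{-1/2}$.
- What replaces $n$ in $T_\star$ under nonuniform or minibatch sampling?

## 7 Appendix

### 7.1 Proof of Lemma 4.1

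The primal step can be written as $x^k=\operatorname{prox}_{g/n}(\tilde x^k-A^\top y^k/n)$. Hence $w^k\in\partial g(x^k)+A^\top y^k$, which gives (4.1). Similarly, $d^k\in Ax^k-\partial f^*(\hat y^{k+1})$, so
$$L(x^k,y)\le L(x^k,\hat y^{k+1})+\langle d^k,y-\hat y^{k+1}\rangle.$$
This is (4.2). Taking $y=y^k$ gives $\rho_k\ge\|d^k\|^2$.

Identity (4.3) follows from $\tilde x^k=x^k+w^k/n$.

For (4.4), expand $\|x^k-x-A^\top\Delta^k\|^2$. The vector $\Delta^k$ is supported on one block, so $\|A^\top\Delta^k\|\le\gamma\|\Delta^k\|$. Moreover,
$$\langle A(x^k-x),\Delta^k\rangle=\pi_k-\big[L(x,y^{k+1})-L(x,y^k)\big].$$

For (4.5), expand $\|y^k-y+\Delta^k\|^2$, substitute $\Delta^k=d^k/n-e^k$ in the cross term, and use (4.2).

Adding (4.3)–(4.5) and applying (4.1) gives (4.6), with
$$\xi_k=\big(\rho_k/n-\pi_k\big)+\big(\|\Delta^k\|^2-\|d^k\|^2/n\big)-\langle e^k,y^k\rangle.$$
Each of these three terms has conditional mean zero.

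Finally, take $z=0$ in (4.6) and use $L(x,0)=g(x)$ and $L(0,y)=-f^*(y)$. Summing expectations gives (4.7). ∎

### 7.2 Proof of Lemma 4.4

Until $s_0$ and $m$ are chosen, the constants in this proof do not depend on $s$, $t$ or $m$.

Write $(a,y)=\varrho(\cos\vartheta,\sin\vartheta)$, so that $\partial_\vartheta=a\partial_y-y\partial_a$. Direct differentiation gives
$$\big(-a\partial_a+\tfrac12a^2\partial_y^2\big)\varrho^5=\varrho^5\chi(\vartheta),\qquad\chi(\vartheta)=-\tfrac52\cos^2\vartheta+\tfrac{15}2\cos^2\vartheta\sin^2\vartheta.$$
The mean of $\chi$ over a period is $-\frac54+\frac{15}{16}=-\frac5{16}$. Hence there is a trigonometric polynomial $\psi$ with $\psi'+\chi=-5/16$. Define
$$P_0(a,y)=\varrho^5\big(1+s\psi(\vartheta)\big),\qquad P(v)=P_0(a,y)+|b|^5+|h|^5.$$
The function $P$ is $C^4$, and its derivatives of order $l\le4$ are $\mathcal O(\|v\|^{5-l})$. For small $s$, we have $P(v)\asymp\|v\|^5$.

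Taylor's formula gives
$$\begin{aligned}&P_0(a-s^2a,\ y+sa)-P_0(a,y)-sy\,\partial_aP_0\\&\qquad=s\,\partial_\vartheta P_0+s^2\big(-a\partial_a+\tfrac12a^2\partial_y^2\big)P_0+\mathcal O(s^3\varrho^5)\\&\qquad=-\tfrac5{16}s^2\varrho^5+\mathcal O(s^3\varrho^5).\end{aligned}$$
The jump in $\mathcal L$ moves $(a,y)$ by the further amount $b(-s,1)$. Therefore
$$\mathcal LP_0\le-\big(\tfrac5{16}s^2-Cs^3\big)\varrho^5+C\big(\varrho^4|b|+|b|^5\big).$$
Since $|b-t^2u|\le|b|+s\varrho$, we also have
$$\mathcal L|b|^5\le16s^5\varrho^5-(5\lambda-C)|b|^5+5|b|^4\big(|h|+\varrho\big),$$
$$\mathcal L|h|^5=5|h|^3h(b-h)\le|b|^5-|h|^5.$$
Adding these inequalities and applying Young's inequality to the mixed terms yields
$$\mathcal LP\le-\big(\tfrac14s^2-Cs^3\big)\varrho^5-\tfrac12|h|^5-\big(5\lambda-Cs^{-8}\big)|b|^5.$$

First choose $s_0$ so small that $\frac14s^2-Cs^3\ge s^2/8$ for all $s\le s_0$. Since $\lambda\ge m/9$, we can then choose $m\ge36$ so large that $5\lambda-Cs^{-8}\ge1$ for all $s\ge s_0/2$. With these choices, $\mathcal LP(v)\le-c\|v\|^5$. ∎
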